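# On Minibatch Estimation for Deep CCA: Error and Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the matrix $\mathbf A^{-1}\mathbf B$ of regularized canonical correlation analysis (CCA) can be estimated from a minibatch of $n$ bounded samples. Wang, Arora, Livescu and Bilmes bounded the expected error of the plug-in estimate, and hence its bias, by a quantity of order $\kappa^2\sqrt{\log d/n}$. Here $d$ is the dimension and $\kappa$ is the ratio of the squared feature norm to the regularization. We determine the trade-off between error and bias over all estimators. We construct an estimator with the minimax error $O(\kappa/\sqrt n)$ and with bias $\sqrt\kappa\,e^{-\beta(\kappa)n}$, up to a polynomial in $n/\kappa$, and we prove a matching lower bound. The exponent is explicit, does not depend on the dimension, and satisfies $\beta(\kappa)\sim 8/\kappa$. We also find the exact exponent for every larger error budget. As a consequence, an average over $P$ minibatches can attain the error rate of a single batch of size $nP$ from the threshold $n\sim\log P/(2\beta(\kappa))$, and not earlier.

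## 1 Introduction

Deep CCA (Andrew et al., 2013) trains two networks so that their outputs on paired views of the data are highly correlated. The correlations and the projection directions are the eigenvalues and eigenvectors of a matrix $\mathbf A^{-1}\mathbf B$ built from covariances over the whole training set. On large data sets these covariances are computed from minibatches. The resulting estimate is noisy, and because of the inverse it is also biased. Averaging over minibatches reduces the noise but leaves the bias unchanged.

Wang et al. (2016, Theorem 1) control both effects with one inequality. Suppose the outputs have dimension $d$ and squared norm at most $B$, the minibatch auto-covariances have eigenvalues at least $\gamma$, and the three covariances come from independent minibatches of size $n$. With $\kappa=B/\gamma$, their bound is

$$
\mathbb E\|\hat{\mathbf A}^{-1}\hat{\mathbf B}-\mathbf A^{-1}\mathbf B\|\le(\kappa^2+\kappa)\left(\sqrt{\frac{2\log 2d}{n}}+\frac{2\log 2d}{3n}\right). \tag{1}
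$$

Each nonzero block of $\mathbf A^{-1}\mathbf B$ is a ridge regression solution, so two known techniques improve on (1). The argument of Smale and Zhou (2007) reduces the error bound to $O(\kappa/\sqrt n)$. Tail-averaged stochastic gradient descent (SGD) makes the bias exponentially small in $n/\kappa$ (Jain et al., 2018). Neither says how small the bias can be.

This paper answers that question for every error budget, with upper and lower bounds that have the same exponent. At the optimal error and for large $\kappa$, the exponent is $(8+o(1))n/\kappa$, whereas SGD with non-expansive steps reaches at most $2n/\kappa$. Our estimator uses one minibatch and has no dependence on the dimension. Its Frobenius error is asymptotically minimax in high dimension, including the leading constant. The main difficulty is that the sample outer products do not commute. We handle it by treating the SGD step size as a complex variable. We also find the exact orders of the error and bias of the plug-in estimator, which show that a different estimator is needed.

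## 2 Minibatch estimators of the CCA matrix

This section describes two existing estimators and a new one.

**Notation.** Fix the networks, and let $(f,g)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ be their outputs on a uniformly drawn training pair. A training set is *admissible* if $\max(\|f\|^2,\|g\|^2)\le B$ for every pair. For $r_x,r_y>0$ put

$$
\Sigma_{xx}=\mathbb Eff^\top+r_xI,\qquad \Sigma_{yy}=\mathbb Egg^\top+r_yI,\qquad \Sigma_{xy}=\mathbb Efg^\top,
$$

$$
\mathbf A=\begin{bmatrix}\Sigma_{xx}&0\\0&\Sigma_{yy}\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}0&\Sigma_{xy}\\\Sigma_{xy}^\top&0\end{bmatrix},\qquad M=\mathbf A^{-1}\mathbf B .
$$

Apart from zeros, the eigenvalues of $M$ are $\pm\sigma_k(\mathbf T)$, where $\mathbf T=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. The deep CCA objective is $\Theta=\sum_{k\le L}\sigma_k(\mathbf T)$. We write

$$
\kappa=B/\min(r_x,r_y),\qquad r=1/\kappa,\qquad m=n/\kappa,
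$$

and assume $1\le\kappa\le n$. For $d\ge2$ this is the smallest $\kappa$ allowed in (1), since a minibatch may consist of $n$ copies of one sample. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive universal constants.

A minibatch $(f_i,g_i)_{i\le n}$ is drawn uniformly with replacement. An *estimator* $\hat M$ is any function of the minibatch and of $B,r_x,r_y$, possibly randomized. Its *error* is $\mathbb E\|\hat M-M\|$ and its *bias* is $\|\mathbb E\hat M-M\|$. Worst cases are taken over admissible training sets of all sizes.

We describe each estimator for the block $W=\Sigma_{xx}^{-1}\Sigma_{xy}$. The other block is obtained from the same minibatch by exchanging the views. Dividing $f$ and $g$ by $\sqrt{\kappa r_x}$, and replacing $r_x$ by $r$, leaves $W$ unchanged. We may therefore assume

$$
\|f\|\le1,\qquad\|g\|\le1,\qquad W=(S+rI)^{-1}\Sigma_{xy},\qquad S=\mathbb Eff^\top. \tag{2}
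$$

### 2.1 The plug-in estimator

The plug-in estimator $\hat{\mathbf A}^{-1}\hat{\mathbf B}$ replaces each expectation by a minibatch average. Its *shared* version uses one minibatch. Its *independent* version, the subject of (1), uses a separate minibatch for each of the three covariances.

### 2.2 Averaged stochastic gradient descent (ASGD)

Starting from $Z_0=0$, iterate

$$
Z_t=\frac{Z_{t-1}+\eta_tf_t(g_t^\top-f_t^\top Z_{t-1})}{1+\eta_tr}. \tag{3}
$$

For $n\ge8$, put $u=m^{-1/3}/2$, $n_0=\lceil un\rceil$ and $\ell=n-n_0$. We take $\eta_t=1$ for $t\le n_0$ and $\eta_t=u$ afterwards, and output $\bar Z=\ell^{-1}\sum_{t=n_0+1}^nZ_{t-1}$. Taking expectations in (3) gives

$$
\mathbb E\bar Z=W-R_0(S)W,\qquad R_0(s)=\Big(\frac{1-s}{1+r}\Big)^{n_0}\frac1\ell\sum_{i=0}^{\ell-1}\Big(\frac{1-us}{1+ur}\Big)^i. \tag{4}
$$

### 2.3 Chebyshev-corrected ASGD (CASGD)

The new estimator has a parameter $v\ge0$, which allows its error to grow by a factor $e^v$. Define

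$$
\tau=2\operatorname{arsinh}\sqrt r,\qquad J(\alpha)=\tfrac{1+\alpha}2\log(1+\alpha)+\tfrac{1-\alpha}2\log(1-\alpha),
$$

$$
a=\max\{\alpha\in[0,1]:J(\alpha)\le\alpha\tau+v/n\},\qquad b=n\tau a. \tag{5}
$$

The number $b$ will be the optimal bias exponent. For $v=0$ we write $b=\beta(\kappa)n$, where $\beta(\kappa)$ does not depend on $n$.

If $b<300$, let $\tilde M$ be the shared plug-in estimator. Otherwise put

$$
j=\lceil n/b\rceil,\qquad n'=n-j,\qquad\lambda=1-\frac{6\log b}{b},\qquad D=\lfloor\lambda an'\rfloor,
$$

$$
R(s)=\Big(\frac{1-s}{1+r}\Big)^j\frac{T_D(1-2s)}{T_D(1+2r)},
$$

where $T_D$ is the Chebyshev polynomial of degree $D$. Appendix A checks that $n\ge8$ and $j\le n_0$. Both $R_0$ and $R$ have degree at most $n$, are divisible by $(1-s)^j$, and equal $1$ at $s=-r$. Hence there are unique real numbers $\psi_k$ with

$$
\frac{s\,(R_0(s)-R(s))}{s+r}=\sum_{k=1}^{n'}\psi_k\,s^k(1-s)^{n-k}. \tag{6}
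$$

On the same minibatch, run unregularized SGD with the symbolic step size $1-z$:

$$
Y_0(z)=0,\qquad Y_t(z)=Y_{t-1}(z)+(1-z)f_t\big(g_t^\top-f_t^\top Y_{t-1}(z)\big). \tag{7}
$$

Let $H_k$ be the coefficient of $z^k$ in $Y_n(z)$, multiplied by $-\binom nk^{-1}$. The CASGD estimate of $W$ is

$$
\tilde W=\bar Z+\sum_{k=1}^{n'}\psi_kH_k, \tag{8}
$$

and $\tilde M$ is assembled from the two blocks.

**Computation.** The $\psi_k$ do not depend on the data. Given them, (8) takes $O(n^2d_xd_y)$ real arithmetic operations and no matrix inversion.

**Interpretation.** The correction in (8) replaces $R_0$ in (4) by the polynomial $R$, which is much smaller in supremum norm on $[0,1]$. A Chebyshev polynomial of degree $\alpha n$ gains a factor $e^{-n\alpha\tau}$, and estimating it without bias costs a factor $e^{nJ(\alpha)}$. Definition (5) picks the largest degree whose net cost fits the budget.

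## 3 Related work

### 3.1 Finite-sample analysis of CCA

The proof of (1) follows Lopez-Paz et al. (2014). Later work gave guarantees for stochastic approximation (Arora et al., 2017), sample complexities for the empirical solution (Gao et al., 2019), and generalization bounds for kernel CCA (Ullah and Arora, 2023). These results concern error. Wang et al. (2015) reduce the need for large minibatches by carrying covariance estimates across iterations. Chapman et al. (2024) change the loss to one that has unbiased gradients.

### 3.2 Error and bias of ridge regression

For a scalar response, the rate $\kappa/\sqrt n$ is due to Smale and Zhou (2007). The error bound in Proposition 1 below is their argument for matrices, and we do not claim it as new. Its bias bound uses leave-one-out and exchangeability arguments like those of Mourtada and Rosasco (2022). Recent corrections for subsampled regression give a bias of higher polynomial order, by leverage reweighting (Niu et al., 2026) or by bootstrap and extrapolation (Liu and Schäfer, 2026).

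The closest earlier result is that of Jain et al. (2018). They show that tail-averaged SGD forgets its starting point exponentially fast, and they use this to average independent runs. Exponentially small bias, and the sufficiency of a logarithmic batch size, are thus known. To our knowledge, the optimal exponent, the matching lower bound and the dependence on the error budget are new. Our treatment of $\bar Z$ follows Polyak and Juditsky (1992).

Exact unbiasedness is possible in other sampling models, for example with volume sampling (Dereziński and Warmuth, 2017) or an unbounded random sample size (Rhee and Glynn, 2015).

### 3.3 Other related techniques

Agarwal et al. (2017) estimate a matrix inverse by products of independent samples. Unbiased estimation of a Chebyshev approximation is a standard tool for discrete distributions (Wu and Yang, 2019). Hadamard-type theorems govern bias–variance trade-offs in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017) and in high-dimensional linear models (Lu, 2026), and our lower bound takes this idea from that line of work. For real step sizes, Lemma 2 is the usual potential inequality for the Widrow–Hoff rule (Cesa-Bianchi et al., 1996).

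## 4 Results

We begin with the estimator in (1).

**Proposition 1.** *For both versions of the plug-in estimator and every admissible training set,*

$$
\big(\mathbb E\|\hat{\mathbf A}^{-1}\hat{\mathbf B}-M\|_F^2\big)^{1/2}\le\frac{2\kappa}{\sqrt n},\qquad\big\|\mathbb E[\hat{\mathbf A}^{-1}\hat{\mathbf B}]-M\big\|_F\le\frac{\kappa^{3/2}}n .
$$

*For the shared version, $2$ can be replaced by $\sqrt2$. In all dimensions, the worst-case error is at least $c\kappa/\sqrt n$ and the worst-case bias is at least $c\kappa^{3/2}/n$.*

Our main result covers all estimators.

**Theorem 1.** *Let $1\le\kappa\le n$, $v\ge0$ and $d_x,d_y\ge1$, and let $b$ be given by (5).*

*(i) On every admissible training set, CASGD satisfies*

$$
\big(\mathbb E\|\tilde M-M\|_F^2\big)^{1/2}\le\big(\sqrt2+Ce^vm^{-1/6}\big)\frac{\kappa}{\sqrt n},\qquad\|\mathbb E\tilde M-M\|_F\le Cb^6\sqrt\kappa\,e^{-b}.
$$

*If $b\ge300$, the eigenvalues of $\mathbb E\tilde M$ are real. For each $k\le\min(d_x,d_y)$, the $k$-th largest equals $\sigma_k(\mathbf T)$ up to a relative error of $300\,b^6e^{-b}$.*

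*(ii) Let $K\ge1$. Every estimator with worst-case error at most $Ke^v\sqrt\kappa$ has worst-case bias at least*

$$
cK^{-2}b^{-1}\sqrt\kappa\,e^{-b}.
$$

*(iii) Every estimator has worst-case error at least $c\kappa/\sqrt n$. If $r_x=r_y$ and $\min(d_x,d_y)\ge\sqrt{\kappa n}$, its worst-case mean squared Frobenius error is at least $(2-o(1))\kappa^2/n$ as $m\to\infty$.*

Since $\kappa/\sqrt n\le\sqrt\kappa$, part (ii) applies to every estimator that meets the error bound in part (i). The least bias compatible with error $Ce^v\kappa/\sqrt n$ is therefore

$$
\sqrt\kappa\,\exp\big(-b+O(\log(2b))\big),
$$

uniformly in $\kappa,n,v,d_x,d_y$. Definition (5) gives three regimes.

- **Large $\kappa$.** If $\kappa\to\infty$ and $v/n\to0$, then $b\sim4m+\sqrt{16m^2+8mv}$. In particular $\beta(\kappa)\sim8/\kappa$.
- **Large budget.** If $v\ge n(\log2-\tau)$, then $b$ takes its largest value $n\tau$, which is about $2n/\sqrt\kappa$ for large $\kappa$.
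- **Small $\kappa$.** We have $\tau\ge\log2$ exactly when $\kappa\le8$. In this range the largest exponent is attained at the minimax error. For fixed $\kappa>8$, attaining it requires an error exponential in $n$.

Tuning ASGD does not reach the exponent $8n/\kappa$. Use any deterministic steps in the non-expansive range $[0,2]$ in (3), and any fixed convex combination of the iterates. On the one-point training set $f=1/(2\sqrt n)$, $g=1$, the bias is at least

$$
\Big(1-\frac1{2n}\Big)^n(1+2r)^{-n}\,W\ \ge\ c\,\frac{\kappa}{\sqrt n}\,e^{-2n/\kappa}.
$$

Table 1 summarizes the comparison.

| Method | Error | Bias |
|---|---|---|
| Plug-in, leading term of (1) | $\lesssim\kappa^2\sqrt{\log(2d)/n}$ | $\lesssim\kappa^2\sqrt{\log(2d)/n}$ |
| Plug-in, Proposition 1 | $\asymp\kappa/\sqrt n$ | $\asymp\kappa^{3/2}/n$ |
| ASGD, any steps in $[0,2]$ | $\gtrsim\kappa/\sqrt n$ | $\gtrsim\sqrt\kappa\,e^{-2n/\kappa}$ |
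| CASGD, $v=0$ | $\asymp\kappa/\sqrt n$ | $\sqrt\kappa\,e^{-\beta(\kappa)n}$ (optimal) |

*Table 1: Worst-case error and bias. Powers of $n/\kappa$ in front of exponentials are omitted.*

The exponent $\beta(\kappa)$ determines how small the minibatches can be when their estimates are averaged.

**Corollary 1.** *Let $n^*$ be the least $n\ge\kappa$ for which some estimator, averaged over $P$ independent minibatches, has mean squared spectral error at most $4\kappa^2/(nP)$ on every admissible training set. As $P\to\infty$, uniformly in $\kappa$ and the dimensions,*

$$
n^*=\frac{\log P+O(\log\log P)}{2\beta(\kappa)}.
$$

*The plug-in estimator needs $n\ge c\kappa P$.*

For large $\kappa$ and $P$, the threshold is asymptotic to $(\kappa/16)\log P$.

## 5 Conclusion

We have found the exact exponent of the least bias with which a minibatch can estimate the CCA matrix, at every error budget from the minimax rate upwards. To first order, the optimal bias exponent costs nothing in worst-case Frobenius error. Our construction is theoretical. Its constants are not tuned, its cost is quadratic in $n$, and we have not tested it in training.

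Like (1), Theorem 1 concerns $\mathbf A^{-1}\mathbf B$ at fixed network weights. It shows that the top $L$ eigenvalues of $\mathbb E\tilde M$ sum to $\Theta$ up to an exponentially small relative error, with no eigengap assumption. No estimator of $\Theta$ itself can have exponentially small worst-case bias. To see this, take $f=\sqrt B$ and $g=\pm\sqrt B$, where the sign has mean $x$. Then $\Theta$ is proportional to $|x|$, while the mean of any estimator is a polynomial of degree at most $n$ in $x$. Such polynomials are at uniform distance at least $c/n$ from $|x|$ on $[-1,1]$ (Bernstein, 1914). The optimal exponent for $\Theta$ and its gradient under an eigengap is a question for future work.

## Appendix A. Analysis of the minibatch estimators

We use the normalization (2) and first collect three groups of facts.

**The regression residual.** Expanding the square and using $\Sigma_{xy}=(S+rI)W$ gives

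$$
\mathbb E\|g-W^\top f\|^2+\mathbb E\|W^\top f\|^2+2r\|W\|_F^2=\mathbb E\|g\|^2\le1. \tag{9}
$$

Thus $\|W\|_F^2\le\kappa/2$. The matrices $\xi_i=f_i(g_i-W^\top f_i)^\top-rW$ have mean zero, and (9) gives $\mathbb E\|\xi_i\|_F^2\le1$.

**The exponent.** For $\alpha\in[0,1]$,

$$
J(\alpha)=\sup_{t\ge0}(\alpha t-\log\cosh t)=\sum_{k\ge1}\frac{\alpha^{2k}}{2k(2k-1)}. \tag{10}
$$

So $J(\alpha)/\alpha^2$ increases from $1/2$ to $\log2$. Also $\sqrt r\le\tau\le2\sqrt r\le2$. Hence $\alpha=\sqrt r$ is feasible in (5), which gives $b\ge m$. From $a^2/2\le(b+v)/n$ we get $b^2\le8m(b+v)$. Altogether,

$$
1\le m\le b\le8(m+v),\qquad b\le2n. \tag{11}
$$

If $b\ge300$, then $n\ge8$ and $b^3\ge8m$. The latter means $1/b\le u$, so $j\le n_0$. Also $un\ge n^{2/3}/2\ge2$, so $\ell\ge n(1-3u/2)\ge n/4$.

**A change of variable.** For $s\in\mathbb C$ let $\omega(s)=|s|+|1-s|\ge1$. Every $s$ can be written as $s(\zeta)=-(\zeta-1)^2/(4\zeta)$ with $|\zeta|=e^t\ge1$. Then

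$$
1-s=\frac{(\zeta+1)^2}{4\zeta},\qquad\omega(s)=\cosh t,\qquad T_D(1-2s)=\frac{\zeta^D+\zeta^{-D}}2. \tag{12}
$$

The unit circle maps onto $[0,1]$, and $s(e^\tau)=-r$.

The lower bound rests on the following classical result.

**Lemma 1 (Hadamard's three-circles theorem).** *Let $G\not\equiv0$ be analytic in a connected neighborhood of $\{\zeta\in\mathbb C:|\zeta|\ge1\}$. Then $t\mapsto\log\max_{|\zeta|=e^t}|G(\zeta)|$ is convex on $[0,\infty)$.*

The upper bound rests on the next three lemmas.

**Lemma 2.** *Let $z\in\mathbb C$ with $|z|<1$, let $Y$ be a complex matrix, and let $f,g$ be real vectors of norm at most $1$. Then*

$$
\|Y+(1-z)f(g^\top-f^\top Y)\|_F^2\le\|Y\|_F^2+\frac{|1-z|^2}{1-|z|^2}.
$$

*Proof.* Put $\eta=1-z$ and $h=g^\top-f^\top Y$. The squared norm increases by

$$
2\operatorname{Re}\big[\eta(hg-\|h\|^2)\big]+|\eta|^2\|f\|^2\|h\|^2\le2|\eta|\|h\|-(1-|z|^2)\|h\|^2,
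$$

because $2\operatorname{Re}\eta-|\eta|^2=1-|z|^2$. Maximize over $\|h\|$. ∎

**Lemma 3.** *For $1\le k\le n$ we have $\mathbb EH_k=S^{k-1}(I-S)^{n-k}\Sigma_{xy}$. On every minibatch, $\|H_k\|_F\le3\sqrt{nk}\big/\binom nk$.*

*Proof.* By independence, (7) gives $\mathbb EY_n(z)=p_z(S)\Sigma_{xy}$, where

$$
p_z(s)=(1-z)\sum_{i<n}(1-s+zs)^i=\frac{1-(1-s+zs)^n}{s}.
$$

The coefficient of $z^k$ is $-\binom nks^{k-1}(1-s)^{n-k}$, which proves the first claim.

By Lemma 2, $\|Y_n(z)\|_F^2\le n|1-z|^2/(1-|z|^2)$ for $|z|<1$. On the circle $|z|^2=k/(k+1)$, the right side has average $n(2k+1)$. Parseval's identity on this circle gives

$$
\binom nk^2\|H_k\|_F^2\le n(2k+1)(1+1/k)^k\le9nk.\qquad∎
$$

**Lemma 4.** *Suppose $\varphi(s)=\sum_{k=1}^{n'}\psi_ks^k(1-s)^{n'-k}$ satisfies $|\varphi(s)|\le\Gamma\omega(s)^{n'}$ on $\mathbb C$. Then $|\psi_k|\le e\sqrt k\binom{n'}k\Gamma$.*

*Proof.* The polynomial $\sum_k\psi_kz^k=(1+z)^{n'}\varphi(z/(1+z))$ has modulus at most $\Gamma(1+|z|)^{n'}$. Apply Cauchy's estimate at radius $k/(n'-k)$, letting the radius tend to infinity if $k=n'$. With $\chi(i)=i!\,e^i/i^i$ and $0^0=1$, we obtain

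$$
|\psi_k|\le\Gamma\frac{(n')^{n'}}{k^k(n'-k)^{n'-k}}=\Gamma\binom{n'}k\frac{\chi(k)\chi(n'-k)}{\chi(n')}.
$$

The sequence $\chi$ is increasing, and Stirling's bound gives $\chi(k)\le e\sqrt k$. ∎

### A.1 Proof of Theorem 1(i)

If $b<300$, the claims follow from the upper bounds of Proposition 1, proved independently in A.4, because $\kappa^{3/2}/n\le\sqrt\kappa$. Assume $b\ge300$. Put $b'=n'\tau a$. By (11) and the definitions of $j$, $D$ and $\lambda$,

$$
b'\ge b-3,\qquad D\tau\ge\lambda b'-2,\qquad\lambda b'/b\ge5/6. \tag{13}
$$

**Bounding the bias.** By Lemma 3 and (6), the correction in (8) has mean $(R_0(S)-R(S))W$. Together with (4), this gives

$$
\mathbb E\tilde W=(I-R(S))W.
$$

The spectrum of $S$ lies in $[0,1]$, and $T_D(1+2r)=\cosh D\tau$. So by (13),

$$
\|R(S)\|\le2e^{-D\tau}\le2e^5b^6e^{-b}\le\varepsilon:=300\,b^6e^{-b}<1.
$$

Since $\|M\|_F\le\sqrt\kappa$, the bias bound follows.

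Let $R_x,R_y$ be the matrices $R(S)$ for the two views. They are symmetric and commute with $\Sigma_{xx}$ and $\Sigma_{yy}$ respectively. Thus $\mathbb E\tilde M$ has the same form as $M$, with the positive definite matrices $(I-R_x)^{-1}\Sigma_{xx}$ and $(I-R_y)^{-1}\Sigma_{yy}$ in place of the auto-covariances. Apart from zeros, its eigenvalues are plus and minus the singular values of

$$
(I-R_x)^{1/2}\,\mathbf T\,(I-R_y)^{1/2}.
$$

The $k$-th of these lies between $(1-\varepsilon)\sigma_k(\mathbf T)$ and $(1+\varepsilon)\sigma_k(\mathbf T)$.

**Bounding the correction.** For complex $s$ we have $|1-us|\le\omega(s)$. Since also $1+r\ge2^r$,

$$
|R_0(s)|\le2^{-um}|1-s|^j\omega(s)^{n'}.
$$

By (10) and (12), $|T_D(1-2s)|\le e^{Dt}\le e^{n'J(D/n')}\omega(s)^{n'}$. Monotonicity of $J(\alpha)/\alpha^2$ gives

$$
n'J(D/n')\le\lambda^2n'J(a)\le\lambda^2b'+v.
$$

By (13), it follows that

$$
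n'J(D/n')-D\tau\le v+2-\lambda(1-\lambda)b'\le v+2-5\log b.
$$

Therefore

$$
|R_0(s)-R(s)|\le\theta\,|1-s|^j\omega(s)^{n'},\qquad\theta=2^{-um}+2e^{v+2}b^{-5}.
$$

Let $\varphi$ be the polynomial (6) divided by $(1-s)^j$. If $|s+r|\ge1/n$, then $|s/(s+r)|\le1+m\le2m$, so $|\varphi(s)|\le2m\theta\,\omega(s)^{n'}$. If $|s+r|<1/n$, every point $s'$ on the boundary of this disc has $\omega(s')\le(1+4/n)\omega(s)$. By the maximum principle, Lemma 4 therefore applies with $\Gamma=2e^4m\theta$.

Combine Lemmas 3 and 4 with $\binom{n'}k/\binom nk\le(1-j/n)^k$ and $n/j\le b$. On every minibatch,

$$
\Big\|\sum_k\psi_kH_k\Big\|_F\le9\Gamma\sqrt n\sum_{k\ge1}k(1-j/n)^k\le9\Gamma\sqrt n\,b^2\le Cm^2b^2\theta\,\frac\kappa{\sqrt n}.
$$

By (11), $m^2b^{-3}\le1/m$, and

$$
m^2b^22^{-um}\le64(1+v)^2m^42^{-m^{2/3}/2}\le Ce^v/m.
$$

Hence

$$
\|\tilde W-\bar Z\|_F\le\frac{Ce^v}{m}\cdot\frac\kappa{\sqrt n}. \tag{14}
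$$

**Bounding $\bar Z-W$.** Lemma 2 with $z=1-\eta_t$ gives $\|Z_t\|_F^2\le(\|Z_{t-1}\|_F^2+\eta_t)/(1+2\eta_tr)$. By induction, $\|Z_t\|_F^2\le\kappa/2$. So $\Delta_t=Z_t-W$ satisfies $\|\Delta_t\|_F^2\le2\kappa$. For $t>n_0$,

$$
(1+ur)\Delta_t=\Delta_{t-1}+u(\xi_t-f_tf_t^\top\Delta_{t-1}). \tag{15}
$$

Let $q_t=\mathbb E\|f_t^\top\Delta_{t-1}\|^2$. The matrix $\xi_t$ is centered and independent of $\Delta_{t-1}$, and $u\le1/2$. Thus

$$
\mathbb E\|\Delta_t\|_F^2-\mathbb E\|\Delta_{t-1}\|_F^2\le-2uq_t+2u^2(1+q_t)\le-uq_t+2u^2.
$$

Summing gives $\sum_{t>n_0}q_t\le2\kappa/u+2un$. Next, rearrange (15) and average over $t$:

$$
(S+rI)(\bar Z-W)=\frac1\ell\sum_{t>n_0}\xi_t+\frac1\ell\sum_{t>n_0}(S-f_tf_t^\top)\Delta_{t-1}-\frac{1+ur}{u\ell}(\Delta_n-\Delta_{n_0}).
$$

Both sums consist of martingale differences, with second moments at most $1$ and $q_t$ respectively. Using $u=m^{-1/3}/2$ and $\ell\ge n(1-3u/2)$, we obtain

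$$
\big(\mathbb E\|\bar Z-W\|_F^2\big)^{1/2}\le\kappa\left(\frac1{\sqrt\ell}+\frac{\sqrt{2\kappa/u+2un}}{\ell}+\frac{3\sqrt{2\kappa}}{u\ell}\right)\le(1+Cm^{-1/6})\frac\kappa{\sqrt n}.
$$

Add (14), and sum the squares over the two blocks. ∎

### A.2 Proof of Theorem 1(ii)

**A family of training sets.** By symmetry assume $r_x\le r_y$, so that the norm bounds in (2) are equivalent to admissibility. We use only the first coordinate of each view. Fix $\delta>0$ with $\delta^2\le r/2$. Let a fraction $p$ of the pairs $(f,g)$ equal $(1,0)$, and let the others equal $(\delta,1)$. The first entry of $W$ is

$$
w(p)=\frac{\nu(1-p)}{p+\rho},\qquad\nu=\frac\delta{1-\delta^2},\qquad\rho=\frac{r+\delta^2}{1-\delta^2}. \tag{16}
$$

On $[0,1]$ we have $0\le w(p)\le w(0)=\delta/(r+\delta^2)\le\sqrt\kappa/2$. Finite training sets give rational $p$, and bounds on error and bias extend to all $p\in[0,1]$ by continuity.

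Let $\hat w$ be the corresponding entry of the estimator. We use only that $\mathbb E_p|\hat w-w(p)|\le Ke^v\sqrt\kappa$, and we bound $\epsilon=\sup_p|\mathbb E_p\hat w-w(p)|$ from below.

Choose $\delta^2=r/(2b)$. Then $\rho\le r(1+1/b)^2$. Using concavity of $\operatorname{arsinh}$ for the first inequality,

$$
\tau':=2\operatorname{arsinh}\sqrt\rho\le(1+1/b)\tau,\qquad\frac{w(0)}4\ge\epsilon_0:=\frac19\sqrt{\frac\kappa b}. \tag{17}
$$

**Bounding the mean in the complex plane.** Let $Q_k$ be the mean of $\hat w$ given that the minibatch contains $k$ copies of $(1,0)$. It does not depend on $p$, and

$$
Q(p):=\mathbb E_p\hat w=\sum_kQ_k\binom nkp^k(1-p)^{n-k}.
$$

For $s\in\mathbb C$, put $p=|s|/\omega(s)$. The triangle inequality gives

$$
|Q(s)|\le\omega(s)^n\,\mathbb E_p|\hat w|\le(Ke^v+\tfrac12)\sqrt\kappa\,\omega(s)^n.
$$

Let $\zeta_0=e^{\tau'}$, so that $s(\zeta_0)=-\rho$. Define

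$$
G(\zeta)=\big(w(s(\zeta))-Q(s(\zeta))\big)\frac{\zeta-\zeta_0}{\zeta_0\zeta-1}.
$$

The last factor has modulus $1$ on the unit circle and at most $1$ outside it. Since $s(\zeta)+\rho=-(\zeta-\zeta_0)(\zeta_0\zeta-1)/(4\zeta\zeta_0)$,

$$
w(s(\zeta))\frac{\zeta-\zeta_0}{\zeta_0\zeta-1}=-\frac{\nu\zeta_0(\zeta+1)^2}{(\zeta_0\zeta-1)^2}.
$$

This function is analytic for $|\zeta|\ge1$, including at infinity, so its modulus there is at most $w(0)$. At $\zeta_0$ it equals $-\nu/(4\rho)=-w(0)/4$. Hence Lemma 1 applies to $G$, and $\mu(t)=\log\max_{|\zeta|=e^t}|G(\zeta)|$ satisfies

$$
\mu(0)\le\log\epsilon,\qquad\mu(\tau')\ge\log\epsilon_0,\qquad\mu(t)\le\log(2Ke^v\sqrt\kappa)+n\log\cosh t.
$$

**Bounding the exponent.** Since $G\not\equiv0$, we have $\epsilon>0$. Write $\epsilon=\epsilon_0e^{-n\alpha\tau'}$. If $\alpha\le a$, then (17) gives $\epsilon\ge\epsilon_0e^{-b-1}$, and we are done.

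Suppose $\alpha>a$. By Lemma 1, $\mu(t)\ge\log\epsilon_0+n\alpha(t-\tau')$ for $t\ge\tau'$. With $\Lambda=\log(18K\sqrt b)$, this yields

$$
n(\alpha t-\log\cosh t)\le n\alpha\tau'+v+\Lambda.
$$

The same inequality is trivial for $0\le t\le\tau'$. Letting $t\to\infty$ shows that $\alpha\le1$. So $a<1$, and (5) gives $nJ(a)=b+v$. Put $x=\alpha/a>1$. Taking the supremum over $t$ and using (10) and (17),

$$
x^2(b+v)\le nJ(\alpha)\le x(b+1)+v+\Lambda.
$$

Thus $xb\le b+1+\Lambda$, and

$$
n\alpha\tau'\le(b+1+\Lambda)(1+1/b)\le b+\tfrac12\log b+2\log(18K)+4.
$$

Substituting into $\epsilon=\epsilon_0e^{-n\alpha\tau'}$ proves the claim. ∎

### A.3 Proof of Theorem 1(iii)

**All dimensions.** Use (16) with $\delta^2=r/2$, so that $\nu\ge\sqrt{r/2}$ and $\rho\le3r$. Let $p_0=r/2$ and $p_1=p_0(1-m^{-1/2})$. The Kullback–Leibler divergence of the minibatch law at $p_1$ from that at $p_0$ is at most

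$$
\frac{n(p_0-p_1)^2}{p_0(1-p_0)}\le1.
$$

By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Also

$$
|w(p_1)-w(p_0)|\ge\frac{\nu(p_0-p_1)}{(p_0+\rho)^2}\ge\frac{c\kappa}{\sqrt n}.
$$

The errors of any estimator at $p_0$ and $p_1$ sum to at least $(1-1/\sqrt2)|w(p_1)-w(p_0)|$, which proves the first claim.

**The constant.** Let $d=\lceil\sqrt{\kappa n}\rceil$, and draw $i$ uniformly from $\{1,\dots,d\}$. Set $f=e_i$ and $g=\pm e_i$, where the sign has mean $\vartheta_i$. Both blocks of $M$ have diagonal entries $\vartheta_i/(1+dr)$. The minibatch has Fisher information $n/(d(1-\vartheta_i^2))$ about $\vartheta_i$.

Give the $\vartheta_i$ independent priors with density $h^{-1}\cos^2(\pi\vartheta/2h)$ on $[-h,h]$, where $h=m^{-1/8}$. This prior has Fisher information $\pi^2/h^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error is at least the reciprocal of the sum of the expected sample information and the prior information. Apply it to each of the $2d$ entries, conditionally on the other parameters. The total is at least

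$$
\frac{2d}{(1+dr)^2}\left(\frac n{d(1-h^2)}+\frac{\pi^2}{h^2}\right)^{-1}=(2-o(1))\frac{\kappa^2}n,
$$

because $dr\sim n/d\sim\sqrt m$. Rational $\vartheta_i$ suffice by continuity. ∎

### A.4 Proof of Proposition 1

Write $\hat S=n^{-1}\sum_if_if_i^\top$, $\hat\Sigma=\hat S+rI$ and $\hat W=\hat\Sigma^{-1}\hat\Sigma_{xy}$.

**Bounding the error.** In the shared version, $\hat W-W=\hat\Sigma^{-1}n^{-1}\sum_i\xi_i$, so $\mathbb E\|\hat W-W\|_F^2\le\kappa^2/n$. In the independent version,

$$
\hat W-W=\hat\Sigma^{-1}\Big(\hat\Sigma_{xy}-\Sigma_{xy}+\frac1n\sum_i\xi_i'\Big),\qquad\xi_i'=(S-f_if_i^\top)W.
$$

Here $\mathbb E\|\xi_i'\|_F^2\le1$ by (9). The bracket is a sum of two independent centered matrices, each with second moment at most $1/n$. This gives $2\kappa^2/n$. Now sum over the two blocks.

**Bounding the bias.** In the shared version, $\mathbb E\hat W-W=\mathbb E[\hat\Sigma^{-1}\xi_1]$. The matrix $\hat\Sigma_-=\hat\Sigma-f_1f_1^\top/n$ is independent of $\xi_1$, so

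$$
\mathbb E\hat W-W=-\frac1n\mathbb E\big[\hat\Sigma^{-1}f_1f_1^\top\hat\Sigma_-^{-1}\xi_1\big].
$$

For $\|U\|_F=1$, exchangeability gives

$$
\mathbb E\|U^\top\hat\Sigma^{-1}f_1\|^2=\mathbb E\operatorname{tr}(U^\top\hat\Sigma^{-1}\hat S\hat\Sigma^{-1}U)\le\max_{s\ge0}\frac s{(s+r)^2}=\frac\kappa4.
$$

Also $\mathbb E\|f_1^\top\hat\Sigma_-^{-1}\xi_1\|^2\le\kappa^2$. By Cauchy–Schwarz, $\|\mathbb E\hat W-W\|_F\le\kappa^{3/2}/(2n)$. The independent version is identical, with $\xi_1'$ in place of $\xi_1$.

**Lower bounds.** The error bound is Theorem 1(iii), applied with $3n$ samples for the independent version. For the bias, use (16) with $\delta^2=p=r/2$. Let $\hat p$ be the frequency of $(1,0)$ in the minibatch defining $\hat S$. The bias of the first entry is $\nu(1+\rho)\Xi$ in the shared version and $\nu(1-p)\Xi$ in the independent one, where

$$
\Xi=\mathbb E\frac1{\hat p+\rho}-\frac1{p+\rho}=\frac1{(p+\rho)^2}\,\mathbb E\frac{(\hat p-p)^2}{\hat p+\rho}.
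$$

The variance of $\hat p$ is $\sigma^2=p(1-p)/n$, and its third central moment is at most $\sigma^2/n$. By Cauchy–Schwarz,

$$
\mathbb E\frac{(\hat p-p)^2}{\hat p+\rho}\ge\frac{\sigma^4}{\mathbb E[(\hat p-p)^2(\hat p+\rho)]}\ge\frac{\sigma^2}{p+\rho+1/n}.
$$

Since $\rho\le3r$ and $1/n\le r$, we get $\Xi\ge c\kappa^2/n$. Multiplying by $\nu/2\ge c\kappa^{-1/2}$ finishes the proof. ∎

### A.5 Proof of Corollary 1

**Sufficiency.** Use CASGD with $v=0$ and the least $n$ such that $b=\beta(\kappa)n\ge\frac12\log P+7\log\log P$. By (5) and (10), $\beta(\kappa)\le\min(2,8/\kappa)$. So $b$ exceeds this threshold by at most $2$, and $m\ge b/8\to\infty$. By Theorem 1(i), the mean squared error of the average, multiplied by $nP/\kappa^2$, is at most

$$
(\sqrt2+Cm^{-1/6})^2+Cb^{13}Pe^{-2b}=2+o(1).
$$

**Necessity.** On the family (16), the accuracy requirement implies

$$
(\mathbb E_p\hat w-w(p))^2+\frac{\operatorname{Var}_p\hat w}{P}\le\frac{4\kappa^2}{nP}\le\frac{4\kappa}P.
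$$

So $\hat w$ has error at most $2\sqrt\kappa$ and bias at most $2\sqrt{\kappa/P}$. Section A.2, with $K=2$ and $v=0$, gives $be^b\ge c\sqrt P$. Hence $b\ge\frac12\log P-O(\log\log P)$.

For the plug-in estimator, Proposition 1 requires $c\kappa^3/n^2\le4\kappa^2/(nP)$, which gives $n\ge c\kappa P$. ∎
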